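# Max k-Cut in Bounded-Degree Graphs: An Advantage of Order $1/\sqrt{k\Delta}$, with Unique Games Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Halldórsson and Lau approximate MAX $k$-CUT on graphs of maximum degree $\Delta$ within $\frac{k-1}{k}(1+\frac{1}{2\Delta+k-1})$. For all $2\le k\le\Delta$, we obtain the ratio $\frac{k-1}{k}(1+\frac{2}{15\sqrt{k\Delta}})$, measured against the optimal cut. The algorithm is randomized and takes $O(k3^\Delta n)$ time. For fixed $\Delta$ it has a deterministic linear-time version. Its advantage over a random partition exceeds that of earlier algorithms, including semidefinite ones, by an unbounded factor when $k\ll\Delta\ll k^3/\ln^2k$.

Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that the best polynomial-time ratio is $1-\frac1k+\Theta(\frac1{\sqrt{k\Delta}}+\frac{\ln k}{k^2})$ for all fixed $2\le k\le\Delta$, with absolute implied constants.

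## 1 Introduction

The MAX $k$-CUT problem asks for a coloring of the vertices of a graph with $k$ colors in which as many edges as possible have differently colored ends. A random coloring cuts a $1-\frac1k$ fraction of the edges. We call the amount by which a ratio exceeds $1-\frac1k$ its *advantage*, and study how the best advantage depends on $k$ and the maximum degree $\Delta$ together.

Halldórsson and Lau [9] used local search to cut a $\frac{k-1}{k}(1+\frac1{2\Delta+k-1})$ fraction of the edges, an advantage of order $1/\Delta$. This is an *absolute ratio*, as it compares the cut with the whole edge set. Its order cannot be improved, since no $k$-cut of $K_{\Delta+1}$ contains more than a $\frac{k-1}{k}(1+\frac1\Delta)$ fraction of the edges. A larger advantage must therefore be sought in the *relative ratio*, which compares the cut with an optimal one.

We combine two local procedures. One does well on edges that lie in few triangles, and the other on those edges of an optimal cut that lie in many.

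**Our results** Section 2 fixes notation. In Section 3 we analyze one round of recoloring the vertices that have many neighbors of their own color. In Section 4 we add exact search inside neighborhoods, and prove the relative ratio
$$\frac{k-1}{k}\Big(1+\frac{2}{15\sqrt{k\Delta}}\Big)$$
for weighted graphs and all $2\le k\le\Delta$ (Theorem 4). The running time is linear in the number of vertices but, unlike that of [9], exponential in $\Delta$.

This exceeds every possible absolute ratio once $\Delta\ge60k$. It also exceeds the semidefinite ratio of Frieze and Jerrum [7] when $\Delta\le ck^3/\ln^2k$, for an absolute constant $c>0$. The improvement thus concerns large $k$. At $\Delta=k^2$, for example, the order of the best known advantage rises from $k^{-2}\ln k$ to $k^{-3/2}$.

In Section 5 we assume the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We prove that, for all fixed $2\le k\le\Delta$, the better of our algorithm and that of [7] has optimal advantage up to an absolute constant factor (Theorem 5 and Corollary 10).

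**Previous results** The best absolute ratio is that of $K_{\Delta+1}$. It is attained by taking a proper $(\Delta+1)$-coloring and randomly merging its classes into $k$ nearly equal groups; see Locke [15]. Frieze and Jerrum [7] obtain a relative ratio whose advantage is positive for every $k$ and asymptotic to $2\ln k/k^2$. For unbounded degree this is asymptotically optimal under the UGC [13]. Together, these algorithms give an advantage of order $1/\Delta+\ln k/k^2$.

For $k=2$, a degree bound permits a gain over the Goemans–Williamson ratio [6, 11]. Buhai et al. [4] showed that this gain is $1/\Delta$ up to logarithmic factors, under the UGC. Ghosh [8] has related results for other Boolean problems. Apte et al. [2] study MAX $k$-CUT under girth assumptions.

Several of our ingredients are borrowed. The recoloring rule is the $k$-color form of rules of Shearer [18] and Hirvonen et al. [10] for cuts in triangle-free graphs. Playing few triangles against dense neighborhoods is a device from extremal results on cuts [1, 5]. Our clusters come from Broder's min-wise hashing [3]. The hardness proof uses the framework of Khot et al. [13] and Trevisan's idea of copying variables and sampling [19]. Its new element is to sample nearly complete graphs instead of single edges.

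## 2 Preliminaries

Let $G=(V,E)$ have $n$ vertices, nonnegative edge weights $w_{uv}$, and maximum degree at most $\Delta$. Parallel edges are merged by adding their weights. We assume $2\le k\le\Delta$, since greedy coloring cuts every edge when $k>\Delta$. Write $[k]=\{1,\dots,k\}$.

**Neighborhoods** Let $N[v]$ consist of $v$ and its neighbors. For an edge $uv$, let $c_{uv}$ be the number of common neighbors of $u$ and $v$, and put
$$\tau_{uv}=\frac{c_{uv}}{\Delta-1}\in[0,1].$$
As in [9], the *indegree* of a vertex under a coloring is its number of neighbors of the same color.

**Approximation** Let $E^*$ be the edge set of a fixed optimal $k$-cut, and OPT its weight. An algorithm has relative ratio $\rho$ if the expected weight of its cut is at least $\rho\cdot\mathrm{OPT}$ on every input.

## 3 Local Recoloring

We first choose a threshold for the indegree.

**Lemma 1** *Let $X,X'$ be independent binomial variables with parameters $\Delta-1$ and $1/k$. There is an integer $t$ such that*
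$$q:=\Pr[X\le t]^2-\Pr[X\le t-1]^2\ \ge\ \tfrac15\sqrt{k/\Delta}.$$

**Proof.** Let $t$ be a most likely value of $H=\max(X,X')$, so that $q=\Pr[H=t]$. We have
$$\operatorname{Var}H\le\mathbb E(H-\mathbb EX)^2\le2\operatorname{Var}X\le2\Delta/k.$$
Add to $H$ an independent uniform variable on $[-\frac12,\frac12]$. The sum has density at most $q$, and hence variance at least $1/(12q^2)$. Thus $q^{-2}\le1+24\Delta/k\le25\Delta/k$. ∎

The procedure RECOLOR is as follows.

1. Give each $v\in V$ private dummy neighbors until its degree is $\Delta$.
2. Color all vertices, including the dummies, independently and uniformly.
3. Simultaneously give every $v\in V$ of indegree greater than $t$ a fresh uniform color from $[k]$.

**Lemma 2** *RECOLOR cuts each edge $uv$ with probability at least*
$$\frac{k-1}{k}\Big(1+\frac1{5\sqrt{k\Delta}}\Big)-\frac{\tau_{uv}}{4k}.$$

**Proof.** Put $p=1/k$. Let $a,b$ be the initial colors of $u,v$, and let $K_u,K_v$ indicate that these vertices do not draw again. If either draws again, the edge is uncut with probability $p$. Hence
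$$\Pr[uv\text{ uncut}]=p+p(1-p)\big(\mathbb E[K_uK_v\mid a=b]-\mathbb E[K_uK_v\mid a\ne b]\big).\tag{1}$$

Fix $a$ and $b$. Then $K_u$ is a symmetric function $\varphi$ of $\Delta-1$ independent bits of mean $p$, which record whether the other neighbors of $u$ have color $a$. Likewise, $K_v$ is the same function of the bits for $v$ and $b$. Their common mean is $\Pr[X\le t-1]$ if $a=b$, and $\Pr[X\le t]$ otherwise.

Expand $\varphi$ in the orthonormal basis of products of standardized bits. By symmetry, all products of $i$ bits have the same coefficient $\varphi_i$. The two bits belonging to a common neighbor have correlation $\kappa=1$ if $a=b$, and $\kappa=-p/(1-p)$ otherwise. Bits of different vertices are independent. Since $\binom{c_{uv}}i\le\tau_{uv}\binom{\Delta-1}i$ for $i\ge1$,
$$|\operatorname{Cov}(K_u,K_v)|=\Big|\sum_{i\ge1}\binom{c_{uv}}i\kappa^i\varphi_i^2\Big|\le|\kappa|\,\tau_{uv}\operatorname{Var}\varphi\le\frac{|\kappa|\,\tau_{uv}}4.$$
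The difference of expectations in (1) is therefore at most $-q+\frac{\tau_{uv}}{4(1-p)}$. So the edge is cut with probability at least $(1-p)(1+pq)-p\tau_{uv}/4$, and Lemma 1 completes the proof. ∎

## 4 Search within Neighborhoods

The procedure CLUSTER recovers what RECOLOR loses on triangles.

1. Order the vertices uniformly at random. The *leader* of $v$ is the first vertex of $N[v]$. Vertices with the same leader form a *cluster*.
2. Find an optimal $k$-cut of the subgraph induced by each cluster.
3. Permute the colors within each cluster, independently and uniformly.

A cluster lies in the closed neighborhood of its leader, so it has at most $\Delta+1$ vertices.

**Lemma 3** *The expected weight of the cut found by CLUSTER is at least*
$$\sum_{uv\in E^*}w_{uv}\Big(\frac{k-1}k+\frac{\tau_{uv}}{2k}\Big).$$

**Proof.** The ends of an edge $uv$ have the same leader exactly when the first vertex of $N[u]\cup N[v]$ lies in $N[u]\cap N[v]$. This has probability
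$$J_{uv}=\frac{|N[u]\cap N[v]|}{|N[u]\cup N[v]|}\ge\frac{c_{uv}+2}{2\Delta}\ge\frac{\tau_{uv}}2.$$
Fix the clusters. The edges of $E^*$ inside a cluster form a $k$-cut of it, so Step 2 cuts at least their weight. An edge between clusters is cut with probability $1-1/k$. The expected weight is thus at least
$$\sum_{uv\in E^*}w_{uv}\big(J_{uv}+(1-J_{uv})(1-1/k)\big),$$
which gives the claim. ∎

**Theorem 4** *For all $2\le k\le\Delta$, weighted MAX $k$-CUT on graphs of maximum degree $\Delta$ can be approximated within a relative ratio of*
$$\frac{k-1}{k}\Big(1+\frac{2}{15\sqrt{k\Delta}}\Big)$$
*by a randomized algorithm using $O(k3^\Delta n)$ arithmetic operations. For fixed $\Delta$, the same ratio is attained deterministically in linear time.*

**Proof.** Run both procedures and keep the heavier cut. Its weight is at least $\frac23$ of the weight from RECOLOR plus $\frac13$ of the weight from CLUSTER. Apply Lemma 2 to the edges of $E^*$, and then Lemma 3. The triangle terms cancel, since $\frac23\cdot\frac1{4k}=\frac13\cdot\frac1{2k}$. What remains is the stated ratio times OPT. The time bounds are verified next. ∎

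**Time complexity** Once $t$ is known, RECOLOR takes $O(\Delta n)$ time. Each cluster is solved in $O(k3^\Delta)$ time by dynamic programming over its subsets, adding one color class at a time. The algorithm is thus polynomial whenever $\Delta=O(\log n)$.

To remove the randomness, greedily give the vertices $O(\Delta^3)$ labels so that vertices within distance three have different labels. Let vertices with equal labels share all their random choices: their two colors, the colors of their dummies, their rank in the order, and the permutation they use as leaders. The analysis of an edge $uv$ involves only choices made in $N[u]\cup N[v]$, where the labels are distinct. Hence Lemmas 2 and 3 still hold. The number of outcomes is now bounded in terms of $\Delta$, and we try them all.

## 5 Hardness of Approximation

**Theorem 5** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C$ such that, for all fixed $2\le k\le\Delta$, no randomized polynomial-time algorithm achieves the relative ratio*
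$$1-\frac1k+C\Big(\frac1{\sqrt{k\Delta}}+\frac{\ln k}{k^2}\Big)$$
*on simple unweighted graphs of maximum degree at most $\Delta$.*

For bounded $k$, a large $C$ makes this ratio exceed $1$. We therefore assume that $k$ exceeds a sufficiently large absolute constant. All implied constants below are absolute.

### 5.1 Tools

A *unique game* is a bipartite graph with sides $U,U'$, regular on the side $U$, with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling of its vertices from $[R]$ satisfies $uv$ if $\pi_{uv}$ maps the label of $v\in U'$ to that of $u\in U$. The *value* is the largest fraction of edges satisfied by a labeling.

The UGC [12, 14] states that for each $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A proof has been announced in [17]. We keep the conjecture as a hypothesis.

For $g:[k]^R\to[0,1]$, let $\mathrm{Inf}_i^{\le D}(g)$ be the usual degree-$D$ influence of coordinate $i$ [13]. It is convex in $g$ and at most $1$, and its sum over $i$ is at most $D$. The *maximal correlation* of two random variables is the largest correlation between a function of one and a function of the other.

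**Lemma 6 (Mossel [16])** *Let $h\in\{2,3\}$. Let $X_1,\dots,X_h$ each be uniform on $[k]$ and have maximal correlation at most $\sigma<1$ with the tuple of the others. For every $\xi>0$ there are $D,\delta>0$ such that the following holds for all $R$. Form $x_1,\dots,x_h\in[k]^R$ from $R$ independent samples of $(X_1,\dots,X_h)$. If $g:[k]^R\to[0,1]$ has mean $\mu$ and $\mathrm{Inf}_i^{\le D}(g)\le\delta$ for all $i$, then*
$$\mathbb E\prod_{j=1}^h g(x_j)\le\mu^{h/(1+\sigma)^{h-1}}+\xi.$$

In [16, Theorem 1.14 and Proposition 1.15], the main terms are $\Gamma_\sigma(\mu,\mu)$ and $\Gamma_\sigma(\mu,\Gamma_\sigma(\mu,\mu))$. Here $\Gamma_\sigma(\mu,\nu)$ is the probability that two $\sigma$-correlated Gaussians fall below their $\mu$- and $\nu$-quantiles. The form above follows from the hypercontractive bound $\Gamma_\sigma(\mu,\nu)\le(\mu\nu)^{1/(1+\sigma)}$.

### 5.2 The construction

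**Parameters** Put
$$r=\min\Big\{\big\lfloor\sqrt{\Delta/k}\big\rfloor,\Big\lfloor\frac k{2\ln k}\Big\rfloor\Big\},\qquad s=kr,\qquad L=\begin{cases}400&\text{if }r\le\sqrt k,\\ \lceil\ln k\rceil&\text{otherwise,}\end{cases}$$
$$M=32r+128L^4,\qquad\lambda=\frac{\ln k}{30M},\qquad\theta=e^{1+\lambda}.$$
Then $400\le L\le2\ln k$, $Lr\le k$, $M=O(r)$ and $\theta\le k^{1/10}$. Moreover,
$$\theta Lr\,(8/k)^{1-2/L}=O(1).\tag{2}$$
For $r\le\sqrt k$ this is immediate. Otherwise it follows from $\theta\le e^2$, $Lr\le k$ and $k^{2/L}\le e^2$.

Since $1/s=O(1/\sqrt{k\Delta}+\ln k/k^2)$, it suffices to bound the advantage by $O(1/s)$.

**The gadget** Let $P=\mathbb Z_k\times\{0,\dots,r-1\}$, a set of $s$ points. For each *slope* $\ell\in\{0,\dots,L-1\}$, partition the points $(a,b)$ into $k$ *lines* of $r$ points according to the value of $a+\ell b \bmod k$. Distinct lines share at most one point, because $|(\ell-\ell')(b-b')|<k$.

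Let $Q$ be the graph on $P$ that joins two points if they lie on no common line. The lines of any one slope properly $k$-color $Q$. Every degree in $Q$ is at least $s-Lr\ge s/2$. For $S\subseteq P$, let $y(S)$ be the number of collinear pairs in $S$, so that $S$ spans $\binom{|S|}2-y(S)$ edges.

**Lemma 7** *For every $S\subseteq P$ we have $y(S)-\frac14(|S|-r)^2\le L^2r^2$. If $|S|\ge M$, the left side is at most $0$.*

**Proof.** Write $z=|S|$. The first claim follows from $y(S)\le zLr/2$ by maximizing a quadratic in $z$.

Suppose $z\ge M$. The lines with fewer than $z/(16L)$ points of $S$ contain at most $zL\cdot z/(32L)=z^2/32$ pairs of $S$ in total. There are at most $16L^2$ other lines. Any two of them share at most one point, so the sizes of their intersections with $S$ sum to at most $z+\binom{16L^2}2\le2z$. They therefore contain at most $zr\le z^2/32$ pairs. Hence $y(S)\le z^2/16\le(z-r)^2/4$. ∎

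**The reduction** Given a unique game, call each element of $U'\times[k]^R$ a *word*. A *test* is an outcome of the following experiment, in which all choices are uniform.

1. Choose a *center* $u\in U$, and independently for each $j\in P$ a neighbor $v_j$ of $u$.
2. Independently for each $i\in[R]$, choose a slope and a bijection from its lines to $[k]$. Let $x_j(i)$ be the value of the line through $j$.

The test has one *slot* for each $j\in P$, which queries the word $(v_j,x_j\circ\pi_{uv_j})$.

List every outcome $rB$ times, where $B$ is a large constant depending on $k$ and $\Delta$. Let $N$ be the length of the list, which is polynomial in the size of the game. Each word $\omega$ is queried by $rn_\omega$ slots, for some integer $n_\omega\ge B$. Create $n_\omega$ *copies* of it. The copies are the vertices of our graph, and their number $n$ satisfies $rn=Ns$.

Assign the slots of each word to its copies uniformly at random, subject to each copy receiving exactly $r$ slots. For each test, place the edges of $Q$ between the copies assigned to its slots. This gives a multigraph of maximum degree at most $rs\le\Delta$. Its number of edges $m$ satisfies
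$$Ns^2/4\le m\le Ns^2/2.$$
Delete all loops and parallel edges to obtain $G$.

A given edge is deleted with probability $O(\Delta/B)$. Indeed, reveal the $r$ slots assigned to its first endpoint. For the edge to be deleted, either these include a second slot of its own test, or the other endpoint receives a second slot from one of the at most $r$ tests just revealed.

**Completeness** Suppose that a labeling satisfies a $1-\eta$ fraction of the game. Color each copy of a word $(v,x)$ by the entry of $x$ at the label of $v$. An edge $jj'$ of a test is then cut whenever $uv_j$ and $uv_{j'}$ are both satisfied. So at least $(1-2\eta)m$ edges of the multigraph are cut. For small $\eta$ and large $B$, Markov's inequality gives
$$\mathrm{OPT}(G)\ge(1-1/s)\,m\quad\text{with probability at least }0.9.\tag{3}$$

### 5.3 Soundness

Suppose now that the game has value at most $\eta$, and fix a coloring of the copies. We work first in the *independent model*, where each slot picks a uniform copy of its word independently and takes that copy's color.

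Let $F_{v,a}(x)$ be the fraction of copies of $(v,x)$ with color $a$. Put
$$g_{u,a}(x)=\mathbb E_{v\sim u}F_{v,a}(x\circ\pi_{uv}).$$
For each listed test and each color $a$, the slots of that test with color $a$ form a *class* $S\subseteq P$, possibly empty. Its *density* $\mu_S$ is the mean of $g_{u,a}$, where $u$ is the center of the test. Densities depend only on the fixed coloring, and sum to $1$ in each test.

Call a class *small* if $\mu_S\le8/k$, *large* if $\mu_S>k^{-1/2}$, and *medium* otherwise.

For a collinear pair $f$ of slots in a test, let $I_f$ indicate that both slots lie in the same class and that this class is not large. Define
$$A_2=\sum_f\mathbb E I_f,\qquad A_3=\sum_{f\sim f'}\mathbb E[I_fI_{f'}],$$
where the second sum is over ordered pairs $(f,f')$ that share exactly one slot.

**Lemma 8** *If $\eta$ is small enough in terms of $k$ and $\Delta$, then for every coloring*
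$$\theta A_2+\lambda k^{1/10}A_3\le Ns+\sum_{S\text{ not large}}2\theta sLr\,\mu_S^{2-2/L}.$$

**Proof.** Consider one coordinate of the strings $x_j$. The entries of two collinear points are equal with probability $1/L$, and otherwise form a uniform pair of distinct colors. Their maximal correlation is $\frac1L-\frac{1-1/L}{k-1}\le\frac1L$.

Next take any three distinct points, with entries $X_1,X_2,X_3$, and a function $\phi$ on $[k]$ of mean $0$ and variance $1$. Condition on the slope and on $X_2,X_3$. With probability at most $2/L$, the first point shares its line with one of the others. Otherwise $X_1$ is uniform outside $\{X_2,X_3\}$, and the conditional mean of $\phi(X_1)$ has absolute value at most $(|\phi(X_2)|+|\phi(X_3)|)/(k-2)$. The maximal correlation $\sigma$ of $X_1$ with $(X_2,X_3)$ thus satisfies
$$\sigma^2\le\frac2L+\frac4{(k-2)^2}\le\frac3{400}.$$
Lemma 6 therefore gives the bounds $\mu^{2-2/L}+\xi$ for collinear pairs and $\mu^{5/2}+\xi$ for triples. Only finitely many distributions occur, so one choice of $D,\delta$ serves for all.

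Call $u$ *influential* if $\mathrm{Inf}_i^{\le D}(g_{u,a})>\delta$ for some $i$ and $a$, and label it with such an $i$. By convexity, at least a $\delta/2$ fraction of its neighbors $v$ have $\mathrm{Inf}^{\le D}_{\pi_{uv}^{-1}(i)}(F_{v,a})\ge\delta/2$. Each $v$ has at most $2kD/\delta$ coordinates with influence this large for some color. Label $v$ with a random one of them, if there is any. Since the game has value at most $\eta$, the fraction of influential centers is at most $4kD\eta/\delta^2$.

Now fix a center $u$ that is not influential, and two or three points of $P$. Averaged over the tests with center $u$, the probability that their slots all have color $a$ is $\mathbb E\prod_j g_{u,a}(x_j)$. A test has at most $sLr$ collinear pairs and at most $s(Lr)^2$ pairs $f\sim f'$. Taking first $\xi$ and then $\eta$ small enough, we get
$$\theta A_2+\lambda k^{1/10}A_3\le Ns+\sum_{S\text{ not large}}sLr\Big(\theta\mu_S^{2-2/L}+\lambda k^{1/10}Lr\,\mu_S^{5/2}\Big),$$
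where $Ns$ absorbs the errors $\xi$ and the influential centers. Finally, $\lambda r\le\ln k$ and $\mu_S^{1/2}\le k^{-1/4}$. So the second term in parentheses is at most $\mu_S^2$, which is at most the first. ∎

For the union bound over colorings we need a strong tail estimate. Lemma 7 allows us to count collinear pairs only in sets of at most $M$ points, which limits the effect of any one slot. Put
$$Y=\sum_{S\text{ not large}}\max\{y(S'):S'\subseteq S,\ |S'|\le M\}.$$

**Lemma 9** *In the independent model, with probability at least $1-k^{-3n}$,*
$$Y\le\theta A_2+\lambda k^{1/10}A_3+90Mn.$$

**Proof.** For a set $T$ of slots, let $Y_T$ be the value of $Y$ after these slots are removed from their classes. Then $Y_T$ is independent of the colors on $T$, and
$$Y_T\le Y\le Y_T+M|T|.$$
With $d_f=\sum_{f'\sim f}I_{f'}$, we also have $Y\le Y_f+1+d_f$. Separating the cases $\lambda d_f\le1$ and $\lambda d_f>1$ gives
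$$I_fe^{\lambda Y}\le\theta I_fe^{\lambda Y_f}+\lambda e^{3\lambda M}\sum_{f'\sim f}I_fI_{f'}e^{\lambda Y_{f\cup f'}}.$$
Take expectations and sum over $f$. Using independence, $Y\le\sum_fI_f$ and $e^{3\lambda M}=k^{1/10}$, we obtain
$$\mathbb E[Ye^{\lambda Y}]\le(\theta A_2+\lambda k^{1/10}A_3)\,\mathbb Ee^{\lambda Y}.$$
The function $\psi(x)=\ln\mathbb Ee^{xY}$ is convex and vanishes at $0$. Hence
$$\psi(\lambda)\le\lambda\psi'(\lambda)\le\lambda(\theta A_2+\lambda k^{1/10}A_3).$$
Markov's inequality finishes the proof, as $90Mn\lambda=3n\ln k$. ∎

**Proof of Theorem 5.** Let $\mathrm{Uncut}$ be the number of uncut edges of the multigraph. The class sizes in a test sum to $kr$, and $m/k\le Nkr^2/2$. Therefore
$$\frac mk-\mathrm{Uncut}\le\frac{Ns}2+\sum_S\Big(y(S)-\frac{(|S|-r)^2}2\Big).$$
Applying Lemma 7 with half of each square yields
$$\frac mk-\mathrm{Uncut}\le\frac{Ns}2+Y+\sum_{S\text{ large}}L^2r^2-\sum_S\frac{(|S|-r)^2}4.\tag{4}$$

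We bound the last sum from below. Let $Z=\sum_{S\text{ not small}}|S|$. This is a sum of independent indicators, one for each slot. Averaging over the tests with each center shows that $\mathbb EZ=\sum_{S\text{ not small}}s\mu_S$. Since $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$, we have $Z\ge\frac12\mathbb EZ-3n\ln k$ with probability at least $1-k^{-3n}$.

Put $\beta=r/\ln k$. A class that is not small has $s\mu_S>8r$, and so
$$\tfrac14(|S|-r)^2\ge\beta(|S|-r)-\beta^2\ge\beta|S|-2\beta r\ge\beta|S|-\tfrac14\beta s\mu_S.$$
With the bound on $Z$, this gives
$$\sum_S\frac{(|S|-r)^2}4\ge\sum_{S\text{ not small}}\frac{\beta s\mu_S}4-3rn.\tag{5}$$

Substitute (5) and Lemmas 8 and 9 into (4). The terms not attached to classes total $O(Ns)$, because $M=O(r)$ and $rn=Ns$. The remaining terms are bounded as follows.

- The small classes of a test contribute at most $2\theta sLr(8/k)^{1-2/L}$ in total, which is $O(s)$ by (2).
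- A medium class contributes $sr\mu_S\big(2\theta L\mu_S^{1-2/L}-\frac1{4\ln k}\big)$. This is negative, since $\mu_S^{1-2/L}\le k^{-0.49}$ and $\theta\le k^{1/10}$.
- A large class contributes $L^2r^2-\beta s\mu_S/4\le r^2\big(L^2-\frac{\sqrt k}{4\ln k}\big)<0$.

Thus $m/k-\mathrm{Uncut}\le O(Ns)=O(m/s)$, except with probability $2k^{-3n}$.

The actual construction is the independent model conditioned on every copy receiving exactly $r$ slots. By Stirling's bounds, that event has probability
$$\prod_\omega\frac{(rn_\omega)!}{(r!)^{n_\omega}\,n_\omega^{rn_\omega}}\ge(e\sqrt r)^{-n}\ge k^{-n}.$$
There are $k^n$ colorings, and deleting edges enlarges no cut. Hence, for an absolute constant $C_0$,
$$\mathrm{OPT}(G)\le\Big(1-\frac1k+\frac{C_0}s\Big)m\quad\text{with probability at least }1-2k^{-n}.\tag{6}$$

Suppose an algorithm had relative ratio $1-1/k+(C_0+2)/s$. On a graph satisfying (3), its expected cut would exceed the bound in (6) by at least $m/s$. Each run would then exceed that bound with probability at least $1/s$. So $O(s)$ runs would distinguish the two kinds of unique game with bounded error, contrary to the assumptions. ∎

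Combining Theorems 4 and 5 with the algorithm of Frieze and Jerrum [7] gives the order of the best advantage.

**Corollary 10** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all fixed $2\le k\le\Delta$, the supremum of the relative ratios attainable in randomized polynomial time for MAX $k$-CUT on graphs of maximum degree $\Delta$ is*
$$1-\frac1k+\Theta\Big(\frac1{\sqrt{k\Delta}}+\frac{\ln k}{k^2}\Big),$$
*where the implied constants are absolute.*
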